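\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\oN}{{\mathbb N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\den}{\operatorname{den}}
\newcommand{\fr}[1]{\langle #1\rangle}
\journalname{}

\begin{document}

\title{On the possible convergence rates of grid search for polynomial optimization over the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the error made when a fixed polynomial is minimized over the points of the standard simplex with denominator $r$, instead of over the whole simplex. By [De Klerk, E., Laurent, M., Sun, Z., Vera, J.C.: On the convergence rate of grid search for polynomial optimization over the simplex. {\em Optim. Lett.} 11(3), 597--608 (2017)], this error is $O(1/r^2)$. We determine when this rate is tight, and which rates occur when it is not. We give matching upper and lower bounds at the scale $1/r^2$ for every polynomial, and an algorithm that decides whether an integer polynomial has error $o(1/r^2)$. We then show that the finite convergence orders of integer polynomials are exactly the real numbers $\theta\ge2$ that are lower limits of computable sequences of rationals. Those in $[2,4]$ are attained by quartics. For every $\theta>2$ it is undecidable whether the error is $O(1/r^\theta)$.
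\end{abstract}

\section{Introduction}

\noindent
Let $f$ be a polynomial in $n$ variables, and let $f_{\min,\Delta_n}$ and $f_{\max,\Delta_n}$ be its extreme values on the standard simplex
$$\Delta_n=\Big\{x\in\R^n_+:\sum_{i=1}^n x_i=1\Big\}.$$
Grid search returns the smallest value $f_{\min,\Delta(n,r)}$ of $f$ on the finite set $\Delta(n,r)=\{x\in\Delta_n: rx\in\oN^n\}$. We study its error and its {\em convergence order},
$$E_f(r)=f_{\min,\Delta(n,r)}-f_{\min,\Delta_n},\qquad
\theta(f)=\sup\{\theta: E_f(r)=O(1/r^{\theta})\}.$$

The first error bounds were uniform in $f$ and $n$. The following one, proved by Bomze and De Klerk \cite{BK02} for quadratics and by De Klerk, Laurent and Parrilo \cite{KLP06} in general, shows that grid search is a polynomial-time approximation scheme in each fixed degree.

\begin{theorem}\cite[Theorem 1.3]{KLP06}
For each $d$ there is a constant $C_d$ such that all polynomials $f$ of degree $d$ satisfy $E_f(r)\le C_d\,(f_{\max,\Delta_n}-f_{\min,\Delta_n})/r$ for all $r\ge1$.
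\end{theorem}

The exponent of $r$ in such a uniform bound cannot be improved \cite{KLS15}. For an individual polynomial, however, convergence is faster. De Klerk, Laurent and Sun \cite{KLSSIAM} obtained the rate $1/r^2$ when $f$ has a rational global minimizer, and De Klerk, Laurent, Sun and Vera removed this hypothesis.

\begin{theorem}\cite[Section 3]{KLSV}\label{thmKLSV}
If $f=\sum_\alpha f_\alpha x^\alpha$ has degree $d$ and has a global minimizer with support $I$, then
$$E_f(r)\le \frac{d(d-1)}{2r^2}\Big(1-\frac1{|I|}\Big)^2\sum_\alpha|f_\alpha|\qquad(r\ge1).$$
\end{theorem}

Thus $\theta(f)\ge2$ always. Several bounds of the form $C_f/r^2$ are compared in \cite{KLSV}, and none is best on all examples. Two questions remain. For which polynomials is $1/r^2$ the true rate? And what can the rate be for the others? In this paper we answer both.

For the first question, we attach to each polynomial $f$ finitely many affine subspaces $A_j$, each passing through a global minimizer, such that
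\begin{equation}\label{eqtwo}
c\,D(r)^2\le r^2E_f(r)\le C\,D(r)^2+o(1),\qquad\text{where } D(r)=\min_j\dist(rA_j,\Z^n)
\end{equation}
and $c,C>0$ depend on $f$ (Theorem \ref{thmtwo}). The minimizers may be degenerate, and there may be infinitely many. It follows that the rate $1/r^2$ is tight exactly when no $A_j$ contains an integer point. For integer polynomials this can be decided by an algorithm.

For the second question, call a real number a {\em $\Sigma_2$ number} if it is the lower limit of a computable sequence of rationals \cite{ZW}. Our main result, Theorem \ref{thmmain}, is that
$$\{\theta(f): f\text{ has integer coefficients}\}=\{\theta\ge2:\theta\text{ is a }\Sigma_2\text{ number}\}\cup\{\infty\}.$$
The $\Sigma_2$ condition holds for the order of any computable error sequence, so Theorem \ref{thmKLSV} is the only restriction that is specific to grid search. For example, there is a quartic with integer coefficients whose order is $\pi$, and there are others whose orders are not computable. We also show that, for every $\theta>2$, no algorithm decides whether $E_f(r)=O(1/r^\theta)$ (Theorem \ref{thmundec}). The exponent $2$ of \cite{KLSV} is therefore the exact point at which the convergence rate ceases to be decidable.

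Our proofs use several ideas from other areas. The subspaces $A_j$ are related to the asymptotic flats with which Peterzil and Starchenko \cite{PS} describe closures of semialgebraic sets in tori. Characterizations by computability are known for entropies of subshifts \cite{HM} and for irrationality exponents of computable numbers \cite{BBS}. Lemma \ref{lemnonint} adds a height bound to a theorem of Koenigsmann \cite{Koe}. Lemma \ref{lemgrowth} compares heights on an elliptic curve, an idea of Garcia-Fritz, Pasten and Vidaux \cite{GPV}. Such heights also underlie the recent proof of the single-fold conjecture \cite{OAIsf,CO}; the additional property we need is a polynomial bound on all unknowns. We do not rely on that proof, or on the recent solution of Hilbert's tenth problem over $\Q$ \cite{OAIQ,BB}.

\subsection*{Notation}
We let $\oN$ be the set of nonnegative integers. For $x\in\R^m$, $\|x\|$ is the Euclidean norm and $\fr{x}=\dist(x,\Z^m)$. A linear subspace $V\subseteq\R^n$ is {\em rational} if it has a basis in $\Q^n$; then $V+\Z^n$ is closed. For $u\in\Q^m$, $\den(u)$ is the least common denominator of its entries, and $H(u)=\den(u)(2+\|u\|)$ is its height. We write $X\ll Y$ for $X=O(Y)$, and $X\asymp Y$ for $X\ll Y\ll X$. Implied constants never depend on $r$, and those in a conclusion may depend on those in the hypothesis.

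\section{Preliminary results}

We begin with a rounding lemma. It replaces the KKT argument of \cite{KLSV} by a reflection, which also works at points that are not minimizers.

\begin{lemma}\label{lemround}
Let $f$ be a polynomial that is nonnegative on $\Delta_n$. There is a constant $C$ such that, whenever $x\in\Delta_n$ and $a\in\Z^n$ satisfy $\|a-rx\|_1<1/2$, one has $a/r\in\Delta(n,r)$ and
$$r^2f(a/r)\le 2r^2f(x)+C\|a-rx\|^2.$$
\end{lemma}

\begin{proof}
The integers $a_i$ exceed $-1/2$ and their sum is within $1/2$ of $r$, so $a/r\in\Delta(n,r)$. Put $h=a/r-x$. The number $r(x_i-h_i)=2rx_i-a_i$ is nonnegative if $a_i=0$, and exceeds $a_i-1\ge0$ otherwise. Hence $x-h\in\Delta_n$ and $f(x-h)\ge0$. By Taylor's theorem, $f(x+h)+f(x-h)\le2f(x)+C\|h\|^2$.
\qed\end{proof}

The next lemma is a standard quantitative form of Weyl's criterion.

\begin{lemma}\label{lemweyl}
Let $Z$ be a random vector in $\R^m$, and let the integer $K$ be large in terms of $m$. Suppose that for each $\ell\in\Z^m$ with $\|\ell\|_\infty\le K$, either $\ell^TZ$ is always an integer or $|\mathbb E\exp(2\pi i\ell^TZ)|\le\frac12(2K+1)^{-m}$. Then $\fr{Z}\le K^{-1/3}$ with positive probability.
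\end{lemma}

\begin{proof}
The function $\phi(z)=\prod_j\cos^{2K}(\pi z_j)$ has frequencies $\|\ell\|_\infty\le K$. Its Fourier coefficients are nonnegative and sum to $1$, and its constant term is at least $(2K+1)^{-m}$. So $\mathbb E\,\phi(Z)\ge\frac12(2K+1)^{-m}>\exp(-2K^{1/3})$. On the other hand $\phi(z)\le\exp(-2K\fr{z}^2)$.
\qed\end{proof}

We will combine this with Liouville's inequality: if $\gamma\in\R^m$ has algebraic entries, there is a constant $B$ such that $|\ell^T\gamma|\gg\|\ell\|^{-B}$ for all $\ell\in\Z^m$ with $\ell^T\gamma\ne0$.

\begin{lemma}\label{lemkron}
Let $1,\alpha_1,\dots,\alpha_m$ be real algebraic numbers, linearly independent over $\Q$. There is $\kappa>0$ such that, for every large integer $X$ and every $\xi\in\R^m$, some integer $r\in[X,2X)$ satisfies $\fr{r\alpha+\xi}\le X^{-\kappa}$.
\end{lemma}

\begin{proof}
Take $Z=r\alpha+\xi$ with $r$ uniform in $\{X,\dots,2X-1\}$. For $0<\|\ell\|_\infty\le K$, the expectation in Lemma \ref{lemweyl} is $O(1/(X\fr{\ell^T\alpha}))=O(K^B/X)$. So that lemma applies with $K$ a small power of $X$.
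\qed\end{proof}

The last lemma is a converse to the simplex lemma of Davenport and Schmidt. It says that a point is close either to a rational hyperplane or to all vertices of a rational simplex.

\begin{lemma}\label{lemtrans}
Let $\xi\in\R^m$, let $R\ge1$, and let $Q$ be large in terms of $m$. At least one of the following holds, with implied constants depending only on $m$.
\begin{itemize}
\item[(a)] There are affinely independent $x^{(0)},\dots,x^{(m)}\in\Q^m$ with $\den(x^{(i)})\ll Q$ and $\|x^{(i)}-\xi\|\ll1/(QR)$.
\item[(b)] There are $\ell_0\in\Z$ and $\ell\in\Z^m\setminus\{0\}$ with $\|\ell\|\ll R$ and $|\ell_0+\ell^T\xi|\ll1/Q$.
\end{itemize}
\end{lemma}

\begin{proof}
The convex body $\mathcal B=\{(q,a):|q|\le Q,\ \|a-q\xi\|_\infty\le1/R\}$ has support function $Q|\ell_0+\ell^T\xi|+\|\ell\|_1/R$. By Mahler's transference theorem \cite[Chapter VIII]{CasG}, the last successive minimum of $\mathcal B$ times the first minimum of its polar body is at most $(m+1)!$. So either (b) holds, or $\mathcal B$ contains linearly independent integer vectors $v_1,\dots,v_{m+1}$.

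In the second case some integer combination $v_0$ of these vectors lies in $(m+3)Q\,(1,\xi)+(m+1)\mathcal B$. The vectors $v_0,v_0+v_1,\dots,v_0+v_{m+1}$ span $\R^{m+1}$. Each has the form $(q,a)$ with $Q\le q\le(2m+5)Q$ and $\|a-q\xi\|_\infty\le(m+2)/R$. Select a basis among them and take the points $a/q$.
\qed\end{proof}

\section{Bounds in terms of finitely many affine subspaces}

In this section we determine the error at the scale $1/r^2$.

\begin{theorem}\label{thmtwo}
For every polynomial $f$ there are constants $c,C>0$ and finitely many affine subspaces $A_j=x_j^*+V_j$, with $x_j^*$ a global minimizer and $V_j$ a rational subspace, such that \eqref{eqtwo} holds. If $f$ has integer coefficients, then the term $o(1)$ can be taken to be $O(r^{-\delta})$ for some $\delta>0$, the points $x_j^*$ can be taken algebraic, and the $A_j$ can be computed from $f$.
\end{theorem}

Throughout the proof we replace $f$ by $f-f_{\min,\Delta_n}$. We use quantifier elimination, semialgebraic choice and Puiseux expansions as in \cite{BPR}.

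A {\em flag} is a tuple $(x^*,v_1,\dots,v_k)$, where $0\le k\le n$, $x^*$ is a global minimizer, and $v_1,\dots,v_k$ are orthonormal. Its {\em hull} is $x^*+V$, where $V$ is the smallest rational subspace containing the $v_i$. The flag is {\em flat} if $k=0$, or if for every $\tau>0$ there are $x\in\Delta_n$ and $\varepsilon_1,\dots,\varepsilon_k>0$ with
\begin{equation}\label{eqflat}
\varepsilon_1\le\tau,\qquad \varepsilon_{i+1}\le\tau\varepsilon_i\ \ (i<k),\qquad
\Big\|x-x^*-\sum_i\varepsilon_iv_i\Big\|\le\tau\varepsilon_k,\qquad f(x)\le\tau\varepsilon_k^2.
\end{equation}
The $A_j$ will be hulls of flat flags. First we show that $f$ grows quadratically away from finitely many of them.

\begin{lemma}\label{lemquad}
There are $c>0$ and finitely many flat flags whose hulls $A_j$ satisfy
\begin{equation}\label{eqquad}
f(x)\ge c\,\min_j\dist(x,A_j)^2\qquad(x\in\Delta_n).
\end{equation}
\end{lemma}

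\begin{proof}
Suppose not. Consider the sets $\{x\in\Delta_n:f(x)<c\dist(x,A)^2\}$, where $c>0$ and $A$ is the hull of a flat flag. They have the finite intersection property, so they belong to an ultrafilter on $\Delta_n$. All limits below are taken along it.

There is at least one flat flag, so $f(x)\to0$, and $x^*=\lim x$ is a global minimizer. We construct $v_1,v_2,\dots$ so that, with $\varepsilon_i(x)=v_i^T(x-x^*)$ and for each $\tau>0$, the conditions \eqref{eqflat} hold on a set of the ultrafilter.

Suppose that $v_1,\dots,v_k$ have been found, where $k\ge0$. Then $(x^*,v_1,\dots,v_k)$ is flat; let $A$ be its hull. Let $h(x)$ be the component of $x-x^*$ orthogonal to $v_1,\dots,v_k$. Since $\|h(x)\|\ge\dist(x,A)$, we have $h(x)\ne0$ on a set of the ultrafilter, and $f(x)/\|h(x)\|^2\to0$. Put $v_{k+1}=\lim h(x)/\|h(x)\|$. Then $\varepsilon_{k+1}/\|h\|\to1$ and $\|h-\varepsilon_{k+1}v_{k+1}\|/\|h\|\to0$. Moreover $\|h\|\to0$, and $\|h\|/\varepsilon_k\to0$ if $k\ge1$. So $v_{k+1}$ has the required property. In this way we obtain $n+1$ orthonormal vectors in $\R^n$, a contradiction.
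\qed\end{proof}

Next, consider a flat flag with $k\ge1$. Choose $x$ and the $\varepsilon_i$ in \eqref{eqflat} as semialgebraic functions of $\tau$. After substituting a power of $t$ for $\tau$, they become analytic at $t=0$, and the $\varepsilon_i$ vanish to orders $0<m_1<\dots<m_k=:m$. This gives an arc $\gamma(t)\in\Delta_n$, defined for small $t\ge0$, with
\begin{equation}\label{eqarc}
\gamma(t)=x^*+\sum_{j=1}^m\gamma_jt^j+O(t^{m+1}),\qquad f(\gamma(t))=O(t^{2m+1}).
\end{equation}
As the orders $m_i$ are distinct, $\gamma_1,\dots,\gamma_m$ span the same space as $v_1,\dots,v_k$. If $f$ and the flag are defined over the real algebraic numbers, we make the choice over that field, and then the $\gamma_j$ are algebraic.

\begin{lemma}\label{lemupper}
If $A$ is the hull of a flat flag, then $r^2E_f(r)\le C\dist(rA,\Z^n)^2+o(1)$ for some constant $C$. If the flag and the coefficients of $f$ are algebraic, the last term can be taken to be $O(r^{-\delta})$ for some $\delta>0$.
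\end{lemma}

\begin{proof}
Write $A=x^*+V$ and $D=\dist(rA,\Z^n)$. By Theorem \ref{thmKLSV} we may assume $D\le1/(4n)$. If $k=0$, apply Lemma \ref{lemround} at $x^*$. Otherwise take the arc \eqref{eqarc}, and choose $b$ with $\|b\|=D$ and $rx^*+b\in V+\Z^n$. Put $\rho=r^{1/(4m+1)}$ and $t_r=\rho^{-4}$, so that
$$rt_r^m=\rho,\qquad rt_r^{m+1}=\rho^{-3},\qquad r^2t_r^{2m+1}=\rho^{-2}.$$
Let $t$ be uniform in $[0,t_r]$, and let $Z=rx^*+b+r\sum_{j\le m}\gamma_jt^j$.

If $\ell\in\Z^n$ is orthogonal to all $\gamma_j$, then it is orthogonal to $V$, and $\ell^TZ\in\Z$. For the other $\ell$ we use van der Corput's estimate \cite[Proposition 2.1]{SW},
$$\Big|\int_0^1\exp\big(2\pi i(a_1s+\dots+a_ms^m)\big)\,ds\Big|\le C_m\big(\max_j|a_j|\big)^{-1/m}.$$
It gives $|\mathbb E\exp(2\pi i\ell^TZ)|\ll(\rho\max_j|\ell^T\gamma_j|)^{-1/m}$. So Lemma \ref{lemweyl} applies with some $K=K(r)\to\infty$. In the algebraic case, Liouville's inequality allows $K$ to be a small power of $r$.

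We obtain $t\le t_r$ and $a\in\Z^n$ with $\|a-r\gamma(t)\|\le D+K^{-1/3}+O(\rho^{-3})$. Since $r^2f(\gamma(t))=O(\rho^{-2})$, Lemma \ref{lemround} at $x=\gamma(t)$ gives the result.
\qed\end{proof}

\begin{lemma}\label{lemalg}
If the original polynomial has integer coefficients, then the flags in Lemma \ref{lemquad} can be chosen with algebraic entries.
\end{lemma}

\begin{proof}
We may assume that no $A_j$ is contained in another. We claim that the hull of every flat flag lies in some $A_j$. For $k=0$ this is immediate from \eqref{eqquad}. For $k\ge1$, \eqref{eqquad} and \eqref{eqarc} give an index $j$ with $\dist(\gamma(t),A_j)=o(t^m)$ along a sequence $t\to0$. Hence $x^*\in A_j$ and $\gamma_1,\dots,\gamma_m\in V_j$, which proves the claim.

Fix $j$, and let $z=(x^*,v_1,\dots,v_k)$ be a flat flag with hull $A_j$ that is not algebraic. Let $s\in\R^p$ be a transcendence basis of $\Q(z)$. The implicit function theorem, applied to the minimal polynomials of the entries of $z$ over $\Q(s)$, gives an analytic map $\varphi$ on a rational open box $B\ni s$, semialgebraic over $\Q$, with $\varphi(s)=z$. No nonzero rational polynomial vanishes at $s$. Hence any semialgebraic condition over $\Q$ that holds for $(s,z)$ also holds for $(s',\varphi(s'))$ when $s'$ is near $s$. Being a flat flag is such a condition, so after shrinking $B$ every $\varphi(s')$ is a flat flag. Polynomial relations over $\Q$ persist on all of $B$, by analyticity.

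For each $i$, the set of $s'\in B$ for which the hull of $\varphi(s')$ lies in $A_i$ is the zero set of an analytic map. By the claim, these finitely many sets cover $B$, so one of them equals $B$. Taking $s'=s$ shows that its index is $j$.

It remains to find an algebraic $s'$ for which the hull is all of $A_j$. Let $\ell\in\Z^n$ with $\eta=\ell^Tv_i\ne0$ for some $i$. Clear denominators in the characteristic polynomial of $\eta$ for the extension $\Q(z)/\Q(s)$. This gives a relation $\chi(s,\eta)=0$, where $\chi$ is a rational polynomial, $\chi(\cdot,0)\ne0$, and $\deg\chi\le d_0$ for a constant $d_0$ independent of $\ell$.

Choose $s'\in B$ with algebraic entries, each of degree greater than $d_0$ over the field generated by the previous ones. Then $\chi(s',0)\ne0$ for all these $\chi$. Thus an integer vector orthogonal to the vectors of the flag $\varphi(s')$ is also orthogonal to $v_1,\dots,v_k$. The algebraic flag $\varphi(s')$ therefore has hull $A_j$.
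\qed\end{proof}

\begin{proof}[of Theorem \ref{thmtwo}]
Evaluating \eqref{eqquad} at grid points gives the lower bound in \eqref{eqtwo}. Lemmas \ref{lemupper} and \ref{lemalg} give the upper bounds. To compute the $A_j$, enumerate all tuples of real algebraic numbers. Keep those that are flat flags, and compute their hulls by linear algebra in a number field. Stop when the hulls found so far satisfy \eqref{eqquad} for some $c>0$. Both tests are decidable by quantifier elimination, and the procedure stops by Lemma \ref{lemalg}.
\qed\end{proof}

\begin{corollary}\label{cortight}
If some $A_j$ contains an integer point, then $E_f(r)=o(1/r^2)$. Otherwise $E_f(r)\gg1/r^2$ on a set of positive integers with bounded gaps. For integer polynomials the first case is equivalent to $\theta(f)>2$, and an algorithm decides which case holds.
\end{corollary}

\begin{proof}
In the first case $D(r)=0$ for all $r$. In the second case $D(1)>0$. By recurrence of rotations of a torus, the set of $r$ with $\fr{(r-1)x_j^*}\le D(1)/2$ for all $j$ has bounded gaps. For these $r$ we have $D(r)\ge D(1)/2$, because $rA_j=A_j+(r-1)x_j^*$. Finally, $A_j$ contains an integer point if and only if $\ell^Tx_j^*\in\Z$ for all $\ell$ in a basis of the lattice $V_j^\perp\cap\Z^n$. This can be tested when $x_j^*$ is algebraic.
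\qed\end{proof}

\section{Bounds in terms of the integer solutions of a polynomial equation}

\noindent
We now construct quartics whose convergence order is determined by the growth of the integer solutions of an arbitrary equation. Three lemmas are needed. In the first two, $N\ge5$ is a prime, $\nu=N/(N-1)$ and $\mathbb K=\Q(2^{1/N},3^{1/N})$. The prime $3$ is unramified in $\Q(2^{1/N})$, so Eisenstein's criterion shows that $\mathbb K$ has degree $N^2$. In particular $\Q(2^{1/N})\cap\Q(3^{1/N})=\Q$.

The first lemma turns a system of approximate equations into one quartic. The system has {\em grid variables} $y$, with values in $r^{-1}\Z$, and {\em real variables} $u$. Each equation has its own tolerance.

\begin{lemma}\label{lemquartic}
Let $g_1,\dots,g_J\in\mathbb K[y,u]$, let $\tau_1,\dots,\tau_J\in(0,1]$ be rational, and let $K\in\oN$. One can compute a nonnegative quartic $f$ with integer coefficients such that the following hold for large $r$ and $r^{-2}\le\mu\le1$.
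\begin{itemize}
\item[(a)] If $f_{\min,\Delta(n,r)}\le\mu^2$, then the variables have values of size $O(1)$ with $|g_j(y,u)|\ll\mu^{\tau_j}$ for all $j$.
\item[(b)] If the variables have values with $\|y\|_1\le1/2$, $\|u\|_\infty\le K$ and $|g_j(y,u)|\le\mu^{\tau_j}$ for all $j$, then $f_{\min,\Delta(n,r)}\ll\mu^2$.
\end{itemize}
The number $n$ of variables of $f$ depends only on the $\tau_j$, the number of variables of the $g_j$, and a bound on their degrees over $\Q$ in these variables and the two radicals.
\end{lemma}

\begin{proof}
We first make three changes, each of which adds real variables. If $\tau_j=q/p$, replace $g_j$ by $g_j-v^q+\bar v^q$, $v^p$ and $\bar v^p$. Next, replace the two radicals by variables $v_2,v_3$, and add the polynomials $v_2^N-2$ and $v_3^N-3$. Each of these has a unique real root, which is simple. Finally, introduce a variable for each monomial, with polynomials of the form $v-v'v''$.

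All polynomials are now rational and of degree at most $2$. If they are $O(\mu)$ at a bounded point, then $|g_j|\ll\mu^{\tau_j}$ there. Conversely, values as in (b) extend to values, bounded by a computable constant, at which all the new polynomials are at most $\mu$ in absolute value.

Call the difference of two coordinates of the simplex a {\em signed variable}. We use disjoint pairs of coordinates, and one further coordinate takes up the remaining mass. On $\Delta(n,r)$ the signed variables then take exactly those values in $r^{-1}\Z$ whose absolute values sum to at most $1$.

Let the grid variables be signed variables. Let $L$ be a large integer, and put $h=Lh'$ with $h'$ a signed variable. For each real variable $u_i$ substitute $L(u_i'+hu_i'')$, with signed variables $u_i',u_i''$. Each polynomial $g$ of the system becomes $g^{(0)}+hg^{(1)}+h^2g^{(2)}$. Here the $g^{(i)}$ have degree at most $2$ in $(y,Lu',Lu'')$, with coefficients independent of $L$. With two more signed variables $z',z''$, replace $g$ by the three quadratics
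$$G_1=g^{(0)}+hLz',\qquad G_2=g^{(1)}-L(z'+hz''),\qquad G_3=h^2 .$$
Let $f$ be the sum of the squares of all these quadratics, multiplied by a common denominator. Part (a) follows from the identity
\begin{equation}\label{eqid}
g=G_1+hG_2+(Lz''+g^{(2)})\,G_3 .
\end{equation}

For (b) take $h'=1/r$. By rounding toward zero twice, any real number $v$ is within $h^2$ of $L(v'+hv'')$ for some $v',v''\in r^{-1}\Z$ with $|Lv'|\le|v|$ and $|Lv''|\le1$. Approximate each $u_i$ in this way. The values $g^{(1)}$ are then bounded independently of $L$, and we approximate them in the same way by $L(z'+hz'')$. The new signed variables have total absolute value $O(1/L)+1/r$. This is at most $1/2$ for a computable choice of $L$. Now $G_2$, $G_3$ and $g$ are $O(\mu)$, since $h^2=L^2/r^2\ll\mu$. By \eqref{eqid}, so is $G_1$.
\qed\end{proof}

The second lemma gives approximate equations that test whether a real vector is rational with a small denominator. It uses the classical fact that bases of number fields are badly approximable. One field would only confine the vector to that field, so we use two. For real variables $u=(u_1,\dots,u_M)$, put $u_0=1$, and let $\mathcal T(u)$ be the list of polynomials
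$$y_{\omega,i,j}-\lambda_\omega\omega^iu_j,\qquad \lambda_\omega\lambda'_\omega-1\qquad\big(\omega\in\{2^{1/N},3^{1/N}\},\ 0\le i<N,\ 0\le j\le M\big).$$
Each use of $\mathcal T$ has its own grid variables $y_{\omega,i,j}$ and real variables $\lambda_\omega,\lambda'_\omega$.

\begin{lemma}\label{lemden}
Let $r$ be large, let $1\le Q\le r^{1/(3N^2)}$, and put $\delta=(Q/r)^\nu$, so that $\delta\le1/r$.
\begin{itemize}
\item[(a)] If all variables are $O(1)$ and all polynomials of $\mathcal T(u)$ are $O(\delta)$, then there is $\tilde u\in\Q^M$ with $\den(\tilde u)\ll Q$ and $\|u-\tilde u\|\ll\delta$.
\item[(b)] For each $\eta>0$ there is $K=K(N,M,\eta)$ with the following property. If $u\in\Q^M\cap[-2,2]^M$ and $\den(u)\ll Q$, then all polynomials of $\mathcal T(u)$ can be made $O(\delta)$ with $\|y\|_1\le\eta$ and $|\lambda_\omega|,|\lambda'_\omega|\le K$.
\end{itemize}
\end{lemma}

\begin{proof}
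Suppose that integers $a_0,\dots,a_{N-1}$ satisfy $a_i=\xi\omega^i+O(\varepsilon)$ for some real $\xi$. Then the algebraic integer $\gamma=\sum_ia_i\omega^{N-1-i}$ satisfies
\begin{equation}\label{eqconj}
\gamma=N\omega^{N-1}\xi+O(\varepsilon),\quad\text{and its images under the other $N-1$ embeddings are }O(\varepsilon).
\end{equation}
Indeed, $\sum_i\omega^i\bar\omega^{N-1-i}=0$ for each conjugate $\bar\omega\ne\omega$.

(a) We have $|\lambda_\omega|\asymp1$. Apply \eqref{eqconj} with $a_i=ry_{\omega,i,j}$ and $\varepsilon=r\delta$. This gives $\gamma_j\in\Z[2^{1/N}]$ and $\gamma_j'\in\Z[3^{1/N}]$ of size $O(r)$, whose other images are $O(r\delta)$. Moreover $|\gamma_0|\asymp|\gamma_0'|\asymp r$, and both $\gamma_j/\gamma_0$ and $\gamma_j'/\gamma_0'$ equal $u_j+O(\delta)$.

Consider the algebraic integer $\Gamma=\gamma_j\gamma_0'-\gamma_0\gamma_j'\in\mathbb K$. Since $r(r\delta)^{N-1}=Q^N$, the product of the trivial bounds for its $N^2$ images is $O(Q^{2N^2})$. For $\Gamma$ itself we have the bound $O(r^2\delta)$ in place of $O(r^2)$. So its norm is $O(\delta Q^{2N^2})=O(r^{-1/3})$, and $\Gamma=0$.

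Hence $\tilde u_j=\gamma_j/\gamma_0$ lies in both fields and is rational. Let $q=\den(\tilde u)$. By B\'ezout's identity, $\gamma_0/q$ is an integer combination of $\gamma_0,\dots,\gamma_M$, so it is a nonzero algebraic integer. Taking its norm gives $q^N\ll r(r\delta)^{N-1}=Q^N$.

(b) Let $q=\den(u)$ and $U=\eta'r/q$, where $\eta'>0$ is a small constant. For each $\omega$, Dirichlet's theorem gives an integer $1\le\xi\le U$ with $\fr{\xi\omega^i}\ll U^{-1/(N-1)}$ for all $i<N$. The corresponding $\gamma$ in \eqref{eqconj} is nonzero and has norm $O(\xi/U)$. So $\xi\asymp U$, with constants depending only on $N$.

Take $\lambda_\omega=q\xi/r\asymp\eta'$ and $\lambda'_\omega=1/\lambda_\omega$. Then $r\lambda_\omega\omega^iu_j=(qu_j)\xi\omega^i$ is within $O(qU^{-1/(N-1)})=O(r\delta)$ of an integer, which we take as $ry_{\omega,i,j}$. If $\eta'$ is small enough, then $\|y\|_1\le\eta$.
\qed\end{proof}

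The third lemma provides short certificates that a rational number is not an integer. Call a set $\mathcal D\subseteq\Q^M$ {\em polynomially Diophantine} if there are an integer polynomial $F(u,v)$ and a constant $C$ such that $\mathcal D$ is the projection of the set of rational zeros of $F$, and each $u\in\mathcal D$ has a {\em witness} $v$ with $F(u,v)=0$ and $H(v)\le H(u)^C$. These sets are closed under finite unions and intersections. The conditions $u\ne0$ and $u>0$ are of this kind, the latter by the four-square theorem. Without the height bound, the lemma is due to Koenigsmann \cite{Koe}, who builds on the use of quadratic forms by J.~Robinson and Poonen.

\begin{lemma}\label{lemnonint}
The set $\Q\setminus\Z$ is polynomially Diophantine.
\end{lemma}

\begin{proof}
For $u\in\Q$ put $U=16(u^4+1)^2$. We claim that $u\notin\Z$ if and only if there are rationals $a,b>0$ such that each of the four equations
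\begin{equation}\label{eqtern}
aX^2+bY^2+abZ^2=cU-1,\qquad c\in\{a,1/a,b,1/b\},
\end{equation}
has a rational solution. We use standard facts on the Hilbert symbol \cite{Serre}. Call a prime $p$ {\em ramified} if $(-a,-b)_p=-1$. If $p$ is not ramified, the form in \eqref{eqtern} represents every element of $\Q_p$. If $p$ is ramified, it represents $t\ne0$ if and only if $-t$ is not a square in $\Q_p$.

Let $u\in\Z$ and $a,b>0$. By Hilbert reciprocity some prime $p$ is ramified. If $p$ is odd, then $a$ and $b$ are not both $p$-adic units, so some $c$ has valuation $v_p(c)>0$. If $p=2$, take $c$ with $v_2(c)\ge0$. Since $U\in16\Z$, in both cases $1-cU$ is a nonzero square in $\Q_p$. So \eqref{eqtern} has no solution for this $c$.

Now let $p$ be a prime dividing $\den(u)$. Take $(a,b)=(1,1)$ if $p=2$, and $(a,b)=(1,p)$ if $p\equiv3\pmod4$. If $p\equiv1\pmod 4$, take $(a,b)=(q,p)$, where $q\equiv3\pmod4$ is a prime that is a nonresidue modulo $p$. By Linnik's theorem we can take $q\le p^{O(1)}$. In each case $p$ is the only ramified prime. Dividing by powers of $4$, we may assume $a,b\in[1,4]$, so that $cU-1>0$.

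We have $v_p(cU)\le-4$ and $U$ is a square, so $1-cU$ is $-c$ times a square in $\Q_p$. As $p$ is ramified, $-c$ is not a square there. By the Hasse--Minkowski theorem, all four equations are solvable. Finally, an isotropic integral quaternary form with coefficients bounded by $B$ has a nontrivial integer zero of size $O(B^{3/2})$ \cite{CasQ}. The form in \eqref{eqtern} is definite, so this yields solutions of height $H(u)^{O(1)}$.
\qed\end{proof}

We can now state the main result of this section. For an integer polynomial $G(e,w_1,\dots,w_k)$ put $S_e=\{w\in\Z^k:G(e,w)=0\}$. We assume that $w_1\ge1$ on $S_e$ for all $e\in\oN$. When $S_e$ is infinite, define
$$\beta(S_e)=\limsup_{w\in S_e,\ \|w\|\to\infty}\frac{\log w_1}{\log\|w\|}\in[0,1].$$

\begin{theorem}\label{thmtransfer}
Given $G$ and $\theta\in(2,4]$, there is a rational $\epsilon>0$ with the following property. For each rational $\theta_0\in[\theta,4]$ there are an integer $n$ and a computable sequence $(f_e)_{e\in\oN}$ of integer quartics with minimum $0$ on $\Delta_n$, such that:
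\begin{itemize}
\item[(a)] if $S_e$ is empty, then $E_{f_e}(r)=O(1/r^{\theta_0})$;
\item[(b)] if $S_e$ is infinite and $\beta=\beta(S_e)>0$, then $\displaystyle\theta(f_e)=\theta_0\Big(1+\frac{\epsilon\beta}{1+2\beta}\Big)^{-1}$.
\end{itemize}
\end{theorem}

The idea is to let $r$ itself encode a solution $w$, as an approximate linear relation satisfied by $r\alpha$ modulo $1$, for a fixed algebraic vector $\alpha$. A good grid point must do one of three things: certify that there is no such relation, certify that the relation does not come from $S_e$, or contain the number $1/w_1$. By Lemma \ref{lemden}, the cost of the last option grows with $w_1$.

\begin{proof}
{\em Step 1: certificates.} Put $m=k+1$, and write $\hat w=(w,1)\in\Z^m$ for $w\in\Z^k$. Let $\mathcal D_e$ be the set of rational tuples
$$u=(\sigma,x^{(0)},\dots,x^{(m)},\ell_0,\ell,\zeta),\qquad x^{(i)},\ell\in\Q^m,\quad\sigma,\ell_0,\zeta\in\Q,$$
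that satisfy at least one of the following conditions:
\begin{itemize}
\item[(i)] $\sigma=1$, and $x^{(0)},\dots,x^{(m)}$ are affinely independent;
\item[(ii)] $\ell\ne0$, and $\ell$ is not proportional to any $\hat w$ with $w\in S_e$;
\item[(iii)] $\ell\ne0$ and $\zeta\ell_1=\ell_m$.
\end{itemize}
For $\ell\ne0$, condition (ii) says that $\ell_m=0$, or else $w=(\ell_1,\dots,\ell_k)/\ell_m$ has a noninteger entry or satisfies $G(e,w)\ne0$. So by Lemma \ref{lemnonint} the set of pairs $(e,u)$ with $u\in\mathcal D_e$ is polynomially Diophantine.

Let $F(e,u,v)$ define this set. We may assume that the witnesses can be chosen with entries in $[-2,2]$. To arrange this, substitute $v_i=v_i'/(z_i^2-2)$ and clear denominators. The number $z_i^2-2$ never vanishes on $\Q$, and we can take for $z_i$ the first convergent of $\sqrt2$ with $|v_i(z_i^2-2)|\le1$. Thus there is a constant $C\ge1$, independent of $e$, such that each $u\in\mathcal D_e$ with entries in $[-2,2]$ has such a witness with $\den(u,v)\ll\den(u)^C$. From now on implied constants may depend on $e$.

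\smallskip\noindent
{\em Step 2: the quartic.} Choose a prime $N>m+2$ with $2\nu\le\theta$. Put $\alpha_i=2^{i/N}/(8m)$ for $1\le i\le m$, so that $\|\alpha\|_1\le1/4$, and let $\kappa$ be given by Lemma \ref{lemkron}. Put $b=1/(6N^2\deg F)$, and note that $\nu(1-b)>1$. Choose a rational $p>0$ with
$$C(m+3)p\le b,\qquad 1+p\le\nu(1-b),\qquad p\le\kappa,$$
and put $\epsilon=p/(10m)$.

Let $u,v$ be real variables, and let $t$ and $Y=(Y_1,\dots,Y_m)$ be grid variables. Consider the following polynomials, each with an exponent $\tau$. The last column is explained below.
$$\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
\text{Polynomials }(0\le i\le m)&\tau&\text{Scale}\\ \hline
\sigma(Y-\alpha-tx^{(i)}),\quad \ell^T(Y-\alpha)+\ell_0t& 1+p& P\in[r^{p-\epsilon},r^p]\\
\mathcal T(x^{(i)})&\nu(1-p+\epsilon)& Q_1\in[r^{p-\epsilon},r^p]\\
\mathcal T(\ell_0,\ell)&\nu(1-\epsilon)& Q_2\in[r^{\epsilon},r^{2\epsilon}]\\
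\mathcal T(\zeta)&\nu& Q_3=r^{1-s}\\
\mathcal T(u,v),\quad F(e,u,v)&\nu(1-b)& Q_4\in[r^{b},r^{2b}]
\end{array}$$
Let $f_e$ be the quartic of Lemma \ref{lemquartic} for this system, with exponents $2\tau/\theta_0\le1$. Here $K\ge2$ is taken large enough for Lemma \ref{lemden}(b) to apply to each of the $m+4$ lists $\mathcal T$ with $\eta=1/(8m+32)$. Only the coefficients of $F(e,\cdot,\cdot)$ depend on $e$. So $n$ is fixed and $f_e$ is computable from $e$.

We use Lemma \ref{lemquartic} with $\mu\asymp r^{-s\theta_0/2}$, where $1-\epsilon/3\le s\le1$. A polynomial with exponent $\tau$ then has tolerance $O(r^{-s\tau})$. The scales in the table are defined by $r^{-s\tau}=1/(rP)$ in the first row, and by $r^{-s\tau}=(Q_j/r)^\nu$ in the others. All $Q_j$ lie in the range of Lemma \ref{lemden}. Put
$$R=P/Q_1=r^{\varrho},\qquad \varrho=s(2+\epsilon)-2\in[\epsilon/4,\epsilon].$$
In case (b), let $s^*=(1+\epsilon\beta/(1+2\beta))^{-1}$. Then $1-\epsilon/3<s^*<1$, and
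\begin{equation}\label{eqcrit}
\beta\varrho-(1-s)\ \text{ has the same sign as }\ s-s^*.
\end{equation}

\smallskip\noindent
{\em Step 3: the upper bound.} Let $s=1$ in case (a), and let $s<s^*$ in case (b). For large $r$, take $t=1/r$ and $Y_i=\lceil r\alpha_i\rceil/r$, and put $\xi=r(Y-\alpha)\in[0,1]^m$. The first row of the table requires
$$\|\sigma(\xi-x^{(i)})\|\ll1/P,\qquad|\ell^T\xi+\ell_0|\ll1/P.$$
Apply Lemma \ref{lemtrans} to $\xi$ with parameters $Q_1$ and $R$.

If its first alternative holds, use the points $x^{(i)}$ it provides. Put $\sigma=1$, and set $\ell_0,\ell,\zeta$ to zero. Then (i) holds.

Otherwise set $\sigma$ and the $x^{(i)}$ to zero. The lemma gives an integer vector $(\ell_0,\ell)$ of size $O(R)$. Divide it by an integer $\asymp R$ so that its entries lie in $[-1,1]$. The result satisfies $|\ell^T\xi+\ell_0|\ll1/P$ and $\den(\ell_0,\ell)\ll R\le Q_2$. If (ii) holds, as it must in case (a), put $\zeta=0$. If not, then $\ell$ is proportional to some $\hat w$ with $w\in S_e$, and $\|w\|\ll R$ because $\hat w$ is primitive. Put $\zeta=1/w_1$, so that (iii) holds. By \eqref{eqcrit} there is $\beta'>\beta$ with $\beta'\varrho\le1-s$. Hence $\den(\zeta)=w_1\ll\|w\|^{\beta'}\ll Q_3$.

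In all cases $u\in\mathcal D_e$ has entries in $[-2,2]$, and $\den(u)\ll r^{(m+3)p}$. So it has a bounded witness $v$ with $\den(u,v)\ll r^b\le Q_4$. By Lemma \ref{lemden}(b), all tolerances can be met with grid variables of total absolute value at most $1/2$. Lemma \ref{lemquartic}(b) gives $(f_e)_{\min,\Delta(n,r)}\ll r^{-s\theta_0}$. As $f_e\ge0$, its minimum on $\Delta_n$ is $0$. This proves (a), and shows that $\theta(f_e)\ge s^*\theta_0$ in case (b).

\smallskip\noindent
{\em Step 4: the lower bound.} Let $s^*<s\le1$. By \eqref{eqcrit} we can choose $0<\beta'<\beta$ and $0<\varrho'<\varrho$ with $\beta'\varrho'>1-s$. There are arbitrarily large $w\in S_e$ with $w_1\ge\|w\|^{\beta'}$. Take one, and put $X=\lceil\|w\|^{1/\varrho'}\rceil$.

Choose $\xi_1,\dots,\xi_k$ independently and uniformly in $[0,1]$, and define $\xi_m$ by $\hat w^T\xi=0$. For $a\in\Z^m\setminus\Z\hat w$, the number $a^T\xi$ is uniform modulo $1$. By a union bound we can fix $\xi$ so that
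\begin{equation}\label{eqgeneric}
\fr{a^T\xi}\ge X^{-4m\epsilon}\qquad\text{for all }a\in\Z^m\setminus\Z\hat w\text{ with }\|a\|\le X^{3\epsilon}.
\end{equation}
By Lemma \ref{lemkron} there is $r\in[X,2X)$ with $\fr{r\alpha+\xi}\le X^{-p}\ll1/P$. We show that $E_{f_e}(r)>r^{-s\theta_0}$ once $w$ is large. Letting $s$ decrease to $s^*$ then completes the proof.

Suppose not. Lemma \ref{lemquartic}(a) gives bounded values of the variables that meet all tolerances. By Lemma \ref{lemden}(a), $(u,v)$ is within $O(r^{-s\nu(1-b)})$ of a rational tuple with denominator $O(r^{2b})$. Replace $(u,v)$ by this tuple. This has three consequences.
\begin{itemize}
\item The number $F(e,u,v)$ is $O(1/r)$ and has denominator $O(r^{2b\deg F})=o(r)$. So it is zero, and $u\in\mathcal D_e$.
\item Distinct rationals with denominators $O(r^{2b})$ are not within $O(1/r)$ of each other. So the approximations given by the other lists $\mathcal T$ agree with the entries of $u$. Hence $\den(x^{(i)})\ll Q_1$, $\den(\ell_0,\ell)\ll Q_2$ and $\den(\zeta)\ll Q_3$.
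\item The first row of the table keeps its tolerance, since $1+p\le\nu(1-b)$.
\end{itemize}
Put $c=rt\in\Z$. By the choice of $r$, the vector $r(Y-\alpha)$ is within $O(1/P)$ of some $z\in\xi+\Z^m$. Therefore
\begin{equation}\label{eqrow}
\|\sigma(z-cx^{(i)})\|\ll1/P,\qquad|\ell^Tz+c\ell_0|\ll1/P,\qquad\hat w^Tz\in\Z .
\end{equation}

Suppose that (i) holds. Then $c\ne0$, for otherwise $\fr{\xi_1}\ll r^{\epsilon-p}$, contrary to \eqref{eqgeneric}. The rational number $\hat w^Tz-c\,\hat w^Tx^{(i)}$ has denominator $O(Q_1)$. Its size is $O(\|w\|/P)$, which is $o(1/Q_1)$ because $\|w\|=o(R)$. So it vanishes for every $i$. Then all the $x^{(i)}$ lie on one hyperplane, a contradiction.

Hence (ii) or (iii) holds, and $\ell\ne0$. The integer vector $a=\den(\ell_0,\ell)\,\ell$ has size $O(r^{2\epsilon})$. By \eqref{eqrow},
$$\fr{a^T\xi}\ll Q_2/P\le r^{3\epsilon-p}=o(X^{-4m\epsilon}).$$
So $\ell$ is proportional to $\hat w$, by \eqref{eqgeneric}. This excludes (ii), and (iii) gives $\zeta=1/w_1$. Thus $w_1\ll Q_3=r^{1-s}$. But $w_1\ge\|w\|^{\beta'}\gg r^{\beta'\varrho'}$ and $\beta'\varrho'>1-s$, a contradiction.
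\qed\end{proof}

\section{The set of all convergence orders}

\noindent
It remains to produce equations with a prescribed value of $\beta(S_e)$. Fix an effective enumeration of all programs. We regard an output $(a,b)\in\oN^2$ with $1\le a\le b$ as the rational number $a/b$.

\begin{lemma}\label{lemgrowth}
There are an integer polynomial $G(e,w)$, with $w_1\ge1$ on all $S_e$, and an integer $C_0\ge1$ with the following properties. If program $e$ halts on no input, then $S_e$ is empty. If it computes a sequence of rationals $\beta_j\in(0,1]$, then $S_e$ is infinite and $\beta(S_e)=C_0^{-1}\limsup_j\beta_j$.
\end{lemma}

\begin{proof}
{\em Step 1: a relation of superpolynomial growth.} The rational points of the elliptic curve $Y^2=X^3+2$ form an infinite cyclic group, generated by $P_0=(-1,1)$; see \cite[Section 4.1]{GPV}. For an affine point $P$ with abscissa $a/b$ in lowest terms, put $\mathcal N(P)=a^2+b^2$. By the theory of the canonical height \cite[Chapter VIII]{Sil}, there is $h>0$ with $\log\mathcal N(iP_0)=hi^2+O(1)$ for $i\ne0$.

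Write $\mathcal J(T,V)$ if there are affine rational points $P$ and $P'\ne\pm P_0$ with
$$T=\mathcal N(P),\qquad V=\mathcal N(P'),\qquad \frac1{C_1}\le\frac{\mathcal N(P'+P_0)}{T^4\,\mathcal N(P'-P_0)}\le C_1 .$$
For $P=iP_0$ and $P'=i'P_0$, the logarithm of the quotient is $4h(i'-i^2)+O(1)$. Fix the integer $C_1$ so that $i'=i^2$ is allowed for all $i\ge2$. Every solution has $i'=i^2+O(1)$. Hence $\mathcal J(T,V)$ implies $\log V\sim h^{-1}(\log T)^2$ as $T\to\infty$.

\smallskip\noindent
{\em Step 2: Pell numbers.} Here we follow the method of J.~Robinson; see \cite{Davis}. For $T\ge2$, the solutions in $\oN^2$ of $x^2-(T^2-1)y^2=1$ are the pairs $(\chi_i,\psi_i)$ with $\chi_i+\psi_i\sqrt{T^2-1}=(T+\sqrt{T^2-1})^i$. They satisfy
\begin{equation}\label{eqpell}
\psi_i\equiv i\pmod{T-1},\qquad\chi_i-(T-2)\psi_i\equiv2^i\pmod{4T-5},
\end{equation}
and $(2T-1)^{i-1}\le\psi_i\le(2T)^{i-1}$ for $i\ge1$. Given $q\in\oN$, consider the following system over $\oN$, where $T_0$ is a large constant:
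\begin{equation}\label{eqsys}
\begin{gathered}
\mathcal J(T,V),\qquad T\ge T_0+q,\qquad x^2-(T^2-1)y^2=1,\\
y\equiv q\pmod{T-1},\qquad y\le V\le y^2 .
\end{gathered}
\end{equation}
In any solution $y=\psi_i$ for some $i$, and $y\le V$ gives $i\ll\log T$. So $i<T-1$, and the congruence forces $i=q$. Then $y\le V\le y^2$ gives $\log T\asymp q$. Thus, for each $q$, only finitely many values of $y$ occur. For every large $q$ there is a solution: take $P=iP_0$ and $P'=i^2P_0$ with $i^2\sim3q/2$.

Given \eqref{eqsys} and an integer $0\le i\le q$, the pair $(\chi_i,\psi_i)$ is the only solution $(x',y')$ of the Pell equation with $y'\le y$ and $y'\equiv i\pmod{T-1}$. So we may use $\chi_i$ and $\psi_i$ as unknowns.

\smallskip\noindent
{\em Step 3: the equation.} Let $\mathcal U$ be the set of $(e,j,a,b)\in\oN^4$ such that $1\le a\le b$ and program $e$ outputs $(a,b)$ on input $j$. This set is recursively enumerable. By Matiyasevich's single-fold exponential representation \cite{Mat}, there is an integer polynomial $\Phi$ such that the system
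$$\Phi(e,j,a,b,z)=0,\qquad z_2=2^{z_1}$$
has exactly one solution $z$ over $\oN$ if $(e,j,a,b)\in\mathcal U$, and none otherwise.

Impose $\Phi=0$ and $1\le a\le b$. Put $M=C_2(1+j+\sum_iz_i)$, where $C_2$ is a large integer constant, and impose \eqref{eqsys} with $q=Mb$. Then $z_1\le q$. Also $2^{z_1}<4T-5$, since $\log T\gg q\ge C_2z_1$. By \eqref{eqpell}, we can therefore express $z_2=2^{z_1}$ by requiring $z_2$ to be the remainder of $\chi_{z_1}-(T-2)\psi_{z_1}$ modulo $4T-5$. Finally put $w_1=\psi_{Ma}\ge1$.

These conditions can be written as polynomial equations in integer unknowns. Use numerators and denominators for the four points on the curve, B\'ezout's identity for coprimality, quotients for congruences, and four squares for inequalities. We have $q<T\le y$ and $V\le y^2$, and $e$ occurs only in the equation $\Phi=0$. So all unknowns can be chosen of absolute value at most $y^{C_0}$, for an absolute constant $C_0$.

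Add the unknown $w_2=y^{C_0}$. For each earlier unknown $u$, add an equation writing $w_2^2-u^2$ as a sum of four squares. Let $w$ list all unknowns, and let $G$ be the sum of the squares of all the equations. Then $\|w\|\asymp y^{C_0}$ on $S_e$.

Every solution has $(e,j,a,b)\in\mathcal U$, which proves the first assertion. Now let $e$ compute a sequence $(\beta_j)$. Each $j$ determines $a,b,z$ and $q$. So the solutions with a given $j$ form a finite nonempty set, and on it
$$\frac{\log w_1}{\log\|w\|}=(1+o(1))\frac{Ma-1}{C_0(Mb-1)}=\frac{\beta_j}{C_0}+o(1)\qquad(j\to\infty).$$
This proves the second assertion.
\qed\end{proof}

We can now prove our main result.

\begin{theorem}\label{thmmain}
A real number $\theta$ equals $\theta(f)$ for some polynomial $f$ with integer coefficients if and only if $\theta\ge2$ and $\theta$ is the lower limit of a computable sequence of rationals. In that case $f$ can be chosen with $f_{\min,\Delta_n}=0$ and degree at most $4\lceil\theta/4\rceil$.
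\end{theorem}

\begin{proof}
Let $\theta(f)$ be finite. It is at least $2$ by Theorem \ref{thmKLSV}, and it is the lower limit of the sequence $\min\{r,-\log E_f(r)/\log r\}$. The algebraic number $E_f(r)$ can be computed from $r$, so the terms of this sequence can be computed to within $1/r$. This proves necessity.

Conversely, let $\theta\in(2,4)$ be a $\Sigma_2$ number. Take $G$ and $C_0$ from Lemma \ref{lemgrowth}, and $\epsilon$ from Theorem \ref{thmtransfer}. Choose a rational $\theta_0\in(\theta,4]$ so close to $\theta$ that
$$\frac{\theta_0}{\theta}=1+\frac{\epsilon\beta}{1+2\beta}\qquad\text{for some }\beta\in(0,1/C_0).$$
Near $\theta$, this equation defines $\beta$ as a decreasing rational function of $\theta$ with rational coefficients. Take a computable rational sequence with lower limit $\theta$, truncate it to a small rational interval around $\theta$, and apply $C_0$ times this function. We get a computable sequence of rationals in $(0,1]$ with upper limit $C_0\beta$. If program $e$ computes it, then $\beta(S_e)=\beta$, and $\theta(f_e)=\theta$ by Theorem \ref{thmtransfer}.

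The orders $2$ and $4$ are attained by $(2x_1-1)^2$ and $(2x_1-1)^4$ on $\Delta_2$. For general $\theta$ put $j=\lceil\theta/4\rceil$, so that $\theta/j\in[2,4]$. If $f$ has minimum $0$ and order $\theta/j$, then $f^j$ has order $\theta$.
\qed\end{proof}

Note that the degree is within $3$ of the smallest possible for a polynomial with minimum $0$. Indeed, if such an integer polynomial has degree $d$, then $E_f(r)$ is zero or at least $r^{-d}$. So its order is infinite or at most $d$.

\begin{theorem}\label{thmundec}
For every real $\theta>2$ there is an integer $n$ such that no algorithm decides, given an integer polynomial $f$ of degree $4\lceil\theta/4\rceil$ in $n$ variables, whether $E_f(r)=O(1/r^\theta)$.
\end{theorem}

\begin{proof}
By taking powers as above, we may assume $\theta\in(2,4]$. With $G$, $C_0$ and $\epsilon$ as before, fix a rational $\theta_0\in[\theta,4]$ with $\theta_0<\theta\,(1+\epsilon/(C_0+2))$. Given a Turing machine, let program $e$ run it on the empty tape and, if it halts, output $1$. If the machine does not halt, then $S_e$ is empty and $E_{f_e}(r)=O(1/r^\theta)$. If it halts, then $\beta(S_e)=1/C_0$ and $\theta(f_e)<\theta$. So a decision algorithm would solve the halting problem.
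\qed\end{proof}

\section{Comparison of rates}

\noindent
The quartics of Theorem \ref{thmmain} have a very large number of variables. The criterion of Corollary \ref{cortight} can be seen on much smaller examples:
\begin{gather*}
f_1=\sum_{i=1}^nx_i^2,\qquad f_2=(2x_1^2-1)^2,\qquad f_3=(x_1^2-2x_2^2)^2+(8x_1-2x_3-1)^2,\\
f_4=(x_1^2-2x_2^2)^2+(4x_1-x_3-1)^2,\qquad f_5=(x_1^2-2x_2^2)^2+(4x_1-1)^4 .
\end{gather*}
In each case \eqref{eqquad} holds with a single hull $A$. Table \ref{tablecom} describes it as a subspace of the hyperplane $\sum_ix_i=1$.

\begin{table}[h!]
\caption{Comparison of convergence orders\label{tablecom}}
\def\arraystretch{1.3}
\begin{tabular}{|c|c|c|c|c|c|}\hline
Poly. & $n$ & Rational minimizer & $A$ & Integer point in $A$ & $\theta(f)$\\ \hline
$f_1$ & $\ge2$ & yes & the barycenter & no & $2$\\ \hline
$f_2$ & $2$ & no & $x_1=1/\sqrt2$ & no & $2$\\ \hline
$f_3$ & $4$ & no & $8x_1-2x_3=1$ & no & $2$\\ \hline
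$f_4$ & $4$ & no & $4x_1-x_3=1$ & yes & $4$\\ \hline
$f_5$ & $3$ & no & the whole hyperplane & yes & $8/3$\\ \hline
\end{tabular}
\end{table}

The first three orders follow from Corollary \ref{cortight}. The polynomial $f_4$ has minimum $0$ and no rational minimizer, so $E_{f_4}(r)\ge r^{-4}$. For the upper bound, take positive integers with $p^2-2q^2=1$ and $r/100\le p\le r/12$, and a multiple $jp\in[r/4,r/3]$. The grid point with $r(x_1,x_2,x_3)=(jp,jq,4jp-r)$ has value $j^4/r^4=O(r^{-4})$.

Near the minimizer of $f_5$ we have $f_5(a/r)\asymp r^{-2}(a_1/\sqrt2-a_2)^2+r^{-4}(a_1-r/4)^4$. As $\sqrt2$ is badly approximable, consecutive integers $a_1$ with $\fr{a_1/\sqrt2}\le X^{-1/3}$ differ by $\asymp X^{1/3}$. Hence $E_{f_5}(r)\ll r^{-8/3}$ for $r\in[X,2X]$, and this rate is attained when $r/4$ lies in the middle of a gap.

In particular, a rational minimizer does not indicate fast convergence: $f_1$ has one, and its order is lower than those of $f_4$ and $f_5$, which have none. Integer quadratics have a rational minimum value, so their order is $2$ or $\infty$. Quartics attain every $\Sigma_2$ number in $[2,4]$. We do not know the set of orders of cubics.

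\end{document}
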